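\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\icode}[1]{\texttt{\small #1}}

\title{$k$-Equivalence Relations: A Simpler Running-Time Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A geometry prover can store each line or circle as a set of points, merging two lines that share two points and two circles that share three. The procedure \textsc{KDecide} of Selsam and Han does this for any overlap threshold $k$. Counting elementary set operations at unit cost, they bound its running time by $O(kmn+n^2m)$, and hence by $O(kn^2+n^3)$, where $n$ is the number of hypotheses and $m$ is the largest number of active sets through one point. We give a simpler proof for the same procedure and cost model. The proof also removes the cubic term: the worst-case running time is $\Theta(kn^2)$.
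\end{abstract}

\section{Introduction}

Collinearity and cocyclicity facts multiply quickly as points are added to a diagram, so it pays to store whole lines and circles instead of individual facts. Selsam and Han~\cite{selsam2021} treat both as \emph{$k$-equivalence relations} and give a proof-producing procedure, \textsc{KDecide}, which merges sets that share $k$ terms. Their main theorem bounds its running time on $n$ hypotheses by $O(kmn+n^2m)$, and hence by $O(kn^2+n^3)$. Here elementary set operations have unit cost, and $m$ is the largest number of active sets that ever contain a common term. Their proof passes through seven lemmas, which bound the numbers of sets, parents, merges and calls, the size of a set, and the costs of individual lines of code.

We reduce the analysis to one quantity, the largest number of table entries read in a single search for merges. Since merging never enlarges the table, this is at most $(k+1)n$, and the running time is $O(kn^2)$. The argument needs no reasoning about overlaps. It already implies the second bound of Selsam and Han, and also the first whenever $k=O(m)$, as for lines and circles. One further inequality gives the first bound for all $k$. The proof uses no lemma of~\cite{selsam2021}, and it includes the cost of answering the query and producing the proof, which the lemmas there leave implicit.

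\section{$k$-Equivalence Relations}

Throughout, $k\geq 1$.

\begin{definition}[$k$-Equivalence Relation~\cite{selsam2021}]
A relation $R$ with $k+1$ arguments is a \emph{$k$-equivalence relation} if it obeys three laws:
\begin{center}
\begin{tabular}{|l|l|}
\hline
Sub-reflexivity & $R$ holds whenever two of its arguments coincide \\
\hline
Perm-invariance & $R$ does not depend on the order of its arguments \\
\hline
$k$-transitivity & for distinct $x_1,\dots,x_k$, if $R(\vec{x},y)$ and $R(\vec{x},z)$ then $R(x_2,\dots,x_k,y,z)$ \\
\hline
\end{tabular}
\end{center}
\end{definition}

The motivating cases are equality, collinearity and cocyclicity, with $k=1,2,3$. A \emph{$k$-set} is a stored set of terms, of any size, standing for the assertion that $R$ holds on all of its $(k+1)$-element subsets.

\section{Basic Properties}

We need a single fact about finite sets, and only for the bound that involves $m$.

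\begin{definition}[Excess]
The \emph{excess} of a finite set $S$ is $e(S)=\max(|S|-k,\,0)$.
\end{definition}

\begin{lemma}\label{lem:excess}
If each of $T_1,\dots,T_r$ shares at least $k$ elements with $S$, then
\[ e(S\cup T_1\cup\dots\cup T_r)\;\leq\; e(S)+e(T_1)+\dots+e(T_r). \]
\end{lemma}

\begin{proof}
Each $T_i$ has at most $|T_i|-k=e(T_i)$ elements outside $S$, and adding an element to a set raises its excess by at most one. \qed
\end{proof}

\section{Analyzing the Decision Procedure}

Sections~\ref{sec:procedure}--\ref{sec:nondistinct} restate and illustrate the procedure of~\cite{selsam2021}, with changes of notation only. The analysis is in Section~\ref{sec:asymptotics}. Like the theorem it reproves, it concerns running time alone.

\subsection{Procedure}\label{sec:procedure}

The input consists of $n\geq1$ hypotheses $H_1,\dots,H_n$ and a query $Q$. Each is an $R$-atom, which we identify with its set of at most $k+1$ arguments. Every $k$-set has its own identifier and a record of how it was made. It is \emph{active} from its creation until it is merged. The procedure keeps a table, called \icode{term2parents} in~\cite{selsam2021}, whose row $P(x)$ lists the active $k$-sets containing the term $x$. An active $k$-set $S$ thus owns exactly $|S|$ \emph{entries} of the table. We write $m\geq1$ for the greatest length that any row reaches during the run.

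\begin{figure}
\small
\begin{algorithmic}[1]
\Procedure{KDecide}{$H_1,\dots,H_n$; $Q$}
  \State start with an empty table
  \For{$i=1,\dots,n$} \textsc{FindMerges}(\textsc{New}($H_i$, \icode{assume}($i$))) \EndFor
  \State $M\gets\bigcap_{x\in Q}P(x)$
  \If{$M$ is empty} \Return \icode{not-entailed} \EndIf
  \State \Return \textsc{Explain}($M[0]$, $Q$)
\EndProcedure
\Procedure{New}{$X$, \icode{record}}
  \State store a fresh $k$-set $S$ with terms $X$ and the given record
  \State insert $S$ into $P(x)$ for each $x\in X$, and \Return $S$
\EndProcedure
\Procedure{FindMerges}{$S$}
  \State $M\gets$ the $k$-sets occurring in at least $k$ of the rows $P(x)$, $x\in S$ \label{line:scan}
  \If{$|M|<2$} \Return \EndIf
  \State $U\gets M[0]$
  \For{$j=1,\dots,|M|-1$} $U\gets$ \textsc{Merge}($U$, $M[j]$) \label{line:fold} \EndFor
  \State \textsc{FindMerges}($U$)
\EndProcedure
\Procedure{Merge}{$S_1$, $S_2$}
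  \State delete the entries of $S_1$ and $S_2$ from the table
  \State \Return \textsc{New}($S_1\cup S_2$, \icode{trans}($S_1,S_2$))
\EndProcedure
\end{algorithmic}
\caption{The procedure of Selsam and Han. The lists $M$ may be in any order.}
\label{fig:kdecide}
\end{figure}

Figure~\ref{fig:kdecide} gives the pseudocode. We call L\ref{line:scan} the \emph{scan} of $S$, the $k$-sets it finds the \emph{matches}, and the loop in L\ref{line:fold} a \emph{fold}. The matches are the active $k$-sets sharing at least $k$ terms with $S$. If there are any, $S$ is among them. A fold therefore replaces $S$ and its other matches by their union, which is scanned next.

\paragraph{Cost model.}
As in the accounting of~\cite{selsam2021}, inserting or deleting an entry takes constant time, and unions, intersections, inclusion tests and multiplicity counts take time linear in the lists they read. These costs are achievable deterministically when the terms are numbered by integers of magnitude $O(kn)$. Keep the rows as doubly linked lists, let each $k$-set point to its entries, and mark or count elements in scratch arrays, resetting the touched cells after each use.

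\subsection{Example}\label{sec:example}

Take $k=2$ and the hypotheses $R(a,b,c)$, $R(b,c,d)$, $R(a,u,v)$, $R(d,u,v)$. Table~\ref{tab:example} shows the state at each scan. The analysis rests on its last two columns, which increase only when a hypothesis arrives.

\begin{table}
\begin{center}
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Scanned set} & \textbf{Origin} & \textbf{Active $k$-sets} & \textbf{Table entries} & \textbf{Total excess} \\ \hline
$abc$ & $H_1$ & $abc$ & 3 & 1 \\ \hline
$bcd$ & $H_2$ & $abc$, $bcd$ & 6 & 2 \\ \hline
$abcd$ & fold & $abcd$ & 4 & 2 \\ \hline
$auv$ & $H_3$ & $abcd$, $auv$ & 7 & 3 \\ \hline
$duv$ & $H_4$ & $abcd$, $auv$, $duv$ & 10 & 4 \\ \hline
$aduv$ & fold & $abcd$, $aduv$ & 8 & 4 \\ \hline
$abcduv$ & fold & $abcduv$ & 6 & 4 \\ \hline
\end{tabular}
\end{center}
\caption{The seven scans of the example.}
\label{tab:example}
\end{table}

\subsection{Explaining the answer}\label{sec:explain}

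The call \textsc{Explain}$(S,X)$, where $X\subseteq S$, follows the record of $S$. If $S$ came from $H_i$, it returns \icode{assume}$(i)$. Otherwise $S$ was merged from some $S_1$ and $S_2$. If one of these contains $X$, the call returns \textsc{Explain}$(S_j,X)$ for the first such $S_j$. If neither does, it computes
\[ p_j=\textsc{Explain}\bigl(S_j,\ (S_1\cap S_2)\cup(S_j\cap X)\bigr),\qquad j=1,2, \]
and returns \icode{project}(\icode{trans}$(p_1,p_2)$, $X$), with the subproofs held by pointers. The second argument is always a subset of the first, so a call costs $O(|S|)$ apart from its recursive calls.

\subsection{Terms that may coincide}\label{sec:nondistinct}

Selsam and Han also give a variant in which the terms are partitioned into classes, and only terms in different classes are known to be distinct. Its scan discards repeated identifiers within each class before counting, so $T$ matches $S$ when $S\cap T$ meets at least $k$ classes. It remains true that a scan takes time linear in the entries it reads, that every match shares at least $k$ terms with $S$, and that $S$ is a match if anything is. Our upper bounds use nothing else about the matching rule, so they apply to this variant too.

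\subsection{Asymptotics}\label{sec:asymptotics}

Let $B$ be the largest number of entries read by one scan, that is, the largest value of $\sum_{x\in S}|P(x)|$ at L\ref{line:scan}.

\begin{lemma}\label{lem:charge}
\textsc{KDecide} runs in time $O(n(k+B))$.
\end{lemma}

\begin{proof}
Each $k$-set is merged at most once, so the $k$-sets form a binary forest with the $n$ hypotheses as leaves, and there are fewer than $2n$ of them. Each has at most $B$ terms, because it is contained in the next set to be scanned, and that scan reads at least one entry per term.

A $k$-set is created once and deleted from the table at most once. It is scanned at most once, directly after its creation. It is visited at most once by \textsc{Explain}, which descends the forest. Each of these four events costs $O(B)$, for a total of $O(nB)$. The remaining work is to initialize, read the input, and intersect at most $k+1$ rows of length less than $2n$. This costs $O(kn)$. \qed
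\end{proof}

\begin{theorem}[Worst-Case Upper Bound]\label{thm:main}
For all $k,n\geq1$, in the cost model of Section~\ref{sec:procedure}, the running time of \textsc{KDecide}, including \textsc{Explain}, is
\[ O\bigl(\min\{\,kn^2,\ kmn+n^2m\,\}\bigr), \]
with an absolute implied constant. In particular, it is $O(kmn+n^2m)$ and $O(kn^2+n^3)$.
\end{theorem}

\begin{proof}
A hypothesis adds at most $k+1$ entries to the table, and a merge inserts no more entries than it deletes. The whole table therefore never has more than $(k+1)n$ entries, so $B\leq(k+1)n$.

Likewise, a hypothesis adds at most $1$ to the total excess of the active $k$-sets, and a completed fold does not increase that total, by Lemma~\ref{lem:excess}. A scanned set therefore has excess at most $n$. Its scan reads at most $k+n$ rows, so $B\leq m(k+n)$.

Substituting the two estimates into Lemma~\ref{lem:charge} gives the two bounds. \qed
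\end{proof}

\begin{corollary}
In the same model, the worst-case running time of \textsc{KDecide} as a function of $k$ and $n$ is $\Theta(kn^2)$.
\end{corollary}

\begin{proof}
Only the lower bound remains. For $k\geq2$, let each hypothesis consist of the same $k-1$ terms together with two fresh ones. Nothing is merged, and the $i$th scan reads at least $(k-1)i\geq ki/2$ entries. For $k=1$, take the hypotheses $R(a,b_i)$ with each $b_i$ fresh. The $i$th of them leads to a scan of $\{a,b_1,\dots,b_i\}$. In both cases, summing over $i$ gives $\Omega(kn^2)$. \qed
\end{proof}

\section{Related Work}

The procedure and the bound $O(kmn+n^2m)$ are due to Selsam and Han~\cite{selsam2021}, whose analysis is the only earlier one we know of. Their work follows union-find~\cite{galler1964}, proof-producing congruence closure~\cite{nieuwenhuis2005}, and the point lists used for lines and circles in~\cite{chou2000}. Our forest count is the usual count of merges, which they also use.

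The size bound $k+n$, recovered in the second paragraph of the proof of Theorem~\ref{thm:main}, is their Lemma~6. Both of their time bounds depend on it, whereas our $O(kn^2)$ bound does not. They argue for it from the overlaps of the individual hypotheses with their union. That route needs some care, since the hypotheses cannot always be listed so that each shares $k$ terms with the union of its predecessors. In Section~\ref{sec:example}, the first two in such a list would have union $abcd$ or $aduv$, and each remaining hypothesis meets that union in only one term. Summing the excess over the active sets avoids tracing a set back to its hypotheses.

The merging rule itself is older. It is the uniform-matroid case of Knuth's construction of matroid erections~\cite{knuth1975}; see also~\cite{pendavingh2017}. In matroid language the excess is a nullity, and for $k=2$ its sum over lines appears in Mason's $\alpha$-function~\cite{mason1972}, as explained in~\cite{paolini2017}. Tracking such a sum through a run is an elementary use of a potential function~\cite{tarjan1985}.

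\begin{thebibliography}{9}

\bibitem{chou2000}
Chou, S.C., Gao, X.S., Zhang, J.Z.: A deductive database approach to automated geometry theorem proving and discovering. Journal of Automated Reasoning \textbf{25}(3), 219--246 (2000)

\bibitem{galler1964}
Galler, B.A., Fisher, M.J.: An improved equivalence algorithm. Communications of the ACM \textbf{7}(5), 301--303 (1964)

\bibitem{knuth1975}
Knuth, D.E.: Random matroids. Discrete Mathematics \textbf{12}, 341--358 (1975)

\bibitem{mason1972}
Mason, J.H.: On a class of matroids arising from paths in graphs. Proceedings of the London Mathematical Society (3) \textbf{25}, 55--74 (1972)

\bibitem{nieuwenhuis2005}
Nieuwenhuis, R., Oliveras, A.: Proof-producing congruence closure. In: International Conference on Rewriting Techniques and Applications. pp. 453--468. Springer (2005)

\bibitem{paolini2017}
Paolini, G.: A new $\omega$-stable plane. arXiv:1709.06789 (2017)

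\bibitem{pendavingh2017}
Pendavingh, R., van der Pol, J.: Enumerating matroids of fixed rank. Electronic Journal of Combinatorics \textbf{24}(1), P1.8 (2017)

\bibitem{selsam2021}
Selsam, D., Han, J.M.: $k$-Equivalence relations and associated algorithms. arXiv:2102.04633 (2021)

\bibitem{tarjan1985}
Tarjan, R.E.: Amortized computational complexity. SIAM Journal on Algebraic and Discrete Methods \textbf{6}(2), 306--318 (1985)

\end{thebibliography}

\end{document}
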